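# A tight bound on the space complexity of layered Directed Acyclic Graph computations

Claude

*Autonomous unpublished manuscript*

**Abstract.** It is shown that the worst-case pebbling number of a layered DAG with at most $n$ vertices, $m$ edges, in-degree $d$, and depth $l$ is
$$\Theta\left(\min\left\{(nm)^{1/3},\ \sqrt{dn},\ \sqrt{ml},\ dl\right\}+d\right),$$
for $2\le d<n\le m$ and $1\le l\le n$. The last three terms of the minimum correspond to known upper bounds. The first term and the matching lower bound are new. The worst-case time with $S$ pebbles is $n\min\{d,m/S\}^{\Theta(\min\{l,n/S\})}$, when $l$ exceeds a constant and $S$ lies between a constant multiple of the space bound and a constant fraction of $n$. Both lower bounds hold in the black-white game, and both follow from one inequality for a family of *amplifier* DAGs. Amplifiers also give tight space bounds for DAGs with at most $m$ vertices and edges that have bounded skip connections or bounded topological depth.

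## 1. Introduction

The *pebble game* [10] models the memory needed to evaluate a Directed Acyclic Graph (DAG) when values may be discarded and recomputed. Pebbles stand for memory cells, and a vertex can receive one only when all its operands hold one. The *pebbling number* $S(G)$ is the least number of pebbles with which every vertex of $G$ can be reached. The game and its nondeterministic black-white version [3] are also standard tools in proof complexity [9].

Hopcroft, Paul, and Valiant [6] showed that $O(n/\log n)$ pebbles suffice for $n$-vertex DAGs of bounded in-degree. Paul, Tarjan, and Celoni [12] proved this optimal, and Lengauer and Tarjan [7] determined the corresponding time-space tradeoff. For maximum in-degree $d$, Loui [8] obtained $O(dn/\log n)$ pebbles. Bilardi and De Stefani [1] improved this to $O(m/\log m+d)$, where $m$ is the number of edges. They also proved an $O(\sqrt{ml}+d)$ bound for depth $l$. Their motivating example is a deep neural network whose in-degrees have become unbalanced through the removal of connections.

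Such a network has a further property: it is *layered*, that is, each edge joins two consecutive levels. For layered DAGs, $O(\sqrt{dn})$ pebbles suffice [12], and Cook's pyramids [2] require $\Omega(\sqrt n)$. Since $m$ can replace $dn$ in the general bound at the price of an additive $d$, it is natural to ask whether the same is true here. *Can every layered DAG be pebbled with $O(\sqrt m+d)$ pebbles? If not, what is the right bound?*

The answer to the first question is negative: layered DAGs with in-degree $O(m^{1/3})$ can require $\Omega(m^{2/3})$ pebbles. We prove that $O((nm)^{1/3}+d)$ pebbles always suffice. For $2\le d<n\le m$ and $1\le l\le n$, we further prove that the minimum of this bound and the three previously known ones is optimal up to a constant factor (Theorem 8). For example, with $m=n$ and $d=l=\lceil\sqrt n\rceil$, the results cited above place the worst case between $n^{1/2}$ and $n^{3/4}$. It is in fact $\Theta(n^{2/3})$.

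We also determine the worst-case time, up to a constant factor in the exponent. If $l$ exceeds a constant, and the number $S$ of pebbles is between a constant multiple of the space bound and a constant fraction of $n$, then it is $n\min\{d,m/S\}^{\Theta(\min\{l,n/S\})}$ (Theorem 9).

The lower-bound construction applies beyond layered DAGs. Among all DAGs with at most $m$ vertices and edges, in-degree at most $d$, and depth at most $l$, where $2\le d<m$ and $1\le l\le m$, the worst-case pebbling number is $\Theta(\min\{dl,\sqrt{ml},m/\log m\}+d)$. Thus the two bounds of [1], together with the classical $O(dl)$ bound, cannot be improved in these parameters. A similar formula holds when edges may skip a limited number of levels (Theorems 10 and 11).

## 2. Preliminaries

For a DAG $G=(V,E)$, we write $\mathrm{pre}(v)$ for the set of immediate predecessors of $v$. Logarithms are to base 2.

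A *leveling* of *depth* $l$ and *span* $k$ is a partition of $V$ into possibly empty levels $L_0,\ldots,L_l$ such that every edge from $L_i$ to $L_j$ satisfies $1\le j-i\le k$. The family $\mathcal L_k(n,m,d,l)$ consists of the DAGs that have such a leveling, at most $n$ vertices, at most $m$ edges, and in-degree at most $d$. The case $k=1$ gives the layered DAGs. The case $k=l$ only requires that every path have at most $l$ edges. Whenever this family is used, we assume
$$2\le d<n\le m,\qquad 1\le k\le l\le n. \tag{1}$$

A move of the pebble game either removes a pebble or puts one on an empty vertex whose predecessors are all pebbled. As in [1], the new pebble may be slid from a predecessor. In the *black-white* game, these pebbles are called black. In addition, a white pebble may be put on any empty vertex, and may be removed only when all predecessors of that vertex carry pebbles of either color. A *schedule* starts with no pebbles, pebbles each vertex at least once, and ends with no white pebbles. Our upper bounds use black pebbles only, and our lower bounds allow both colors.

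The lower bounds depend only on the following features of a schedule. Consider a sequence $P_0,\ldots,P_T$ of subsets of $V$. A vertex $v$ is *pebbled* at time $\tau$ if $v\in P_\tau$, and *ready* at time $\tau$ if $\mathrm{pre}(v)\subseteq P_\tau$. A *stay* of $v$ is a maximal interval of times at which $v$ is pebbled. The sequence is a *trace*, of *length* $T$ and *space* $\max_\tau|P_\tau|$, if:

- $P_0=P_T=\emptyset$, and consecutive sets differ in at most one vertex;
- every vertex has a stay;
- every stay of a vertex contains a time at which that vertex is ready.

A black-white schedule with $S$ pebbles and $T$ moves yields a trace of space at most $S+1$ and length at most $2T$. To obtain it, split each slide into a placement and a removal, and remove all remaining pebbles at the end.

A vertex is pebbled (or ready) *in* an interval $J=[a,b]$ if it is so at some time of $J$. It is *renewed* in $J$ if it is pebbled in $J$ but does not belong to $P_a\cup P_b$. A vertex renewed in $J$ has a whole stay inside $J$, and hence is ready in $J$. Intervals are *non-overlapping* if any two share at most one time.

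## 3. Thin bands and challenging vertices

For $s>0$, define the *effective degree* and the *effective depth* as
$$\delta(s)=\min\{d,\ m/s\},\qquad h(s)=\min\{l,\ kn/s\}.$$
Also let
$$\Phi_k=\min\left\{(knm)^{1/3},\ \sqrt{kdn},\ \sqrt{ml},\ dl\right\}.$$
Since $\delta(s)h(s)=\min\{knm/s^2,\ kdn/s,\ ml/s,\ dl\}$, we have
$$\delta(s)h(s)\le s\ \text{ if } s\ge\Phi_k,\qquad \delta(s)h(s)\ge s\ \text{ if } s\le\Phi_k. \tag{2}$$

The schedule below combines two known ideas: storing small levels [12], and keeping the *challenging vertices*, those of high in-degree, permanently pebbled [1].

Group the levels into *bands* of $k$ consecutive levels, the last band possibly shorter. No edge jumps over a band. A band is *thin* if it has at most $s$ vertices, and *thick* otherwise. Let $W$ be the set of vertices with in-degree greater than $\delta(s)$. Then $|W|\le s$.

**Visit**$(v)$

- For each predecessor $u$ of $v$ that carries no pebble, call Visit$(u)$.
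- Pebble $v$, and remove the pebbles from the predecessors on which these calls were made.

**Sweep**$(G,s)$

- Process the vertices in order of level. For each $v$, call Visit$(v)$. Then remove the pebble from $v$, unless $v\in W$ or its band is thin.
- On completing a thin band, remove the pebbles from the previous thin band, except those on $W$.

**Lemma 1.** *For $G\in\mathcal L_k(n,m,d,l)$ and $s>0$, Sweep pebbles $G$ with at most $3s+\delta(s)h(s)+d+1$ pebbles. If $\delta(s)\ge2$, it makes at most $2n+2|E|\,\delta(s)^{h(s)}$ moves.*

*Proof.* Write $\delta=\delta(s)$ and $h=h(s)$. The net effect of Visit$(v)$ is to add a pebble on $v$. Between the calls made directly by Sweep, pebbles therefore lie on three sets: the processed part of $W$, the last completed thin band, and the processed part of the current band if that band is thin. These account for at most $3s$ pebbles.

Consider a call made by Sweep on $v\in L_j$. Every call nested in it is on an unpebbled vertex $u$ of a level below $j$. Since $u$ has already been processed, $u\notin W$, so its in-degree is at most $\delta$. For the same reason, $u$ is not in the current band if that band is thin. The recursion cannot enter or cross the last completed thin band, which is fully pebbled. Hence $u$ lies in a thick band.

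There are at most $n/s$ thick bands. Nested calls that are active simultaneously are on distinct levels below $j$, so there are at most $\min\{l,kn/s\}=h$ of them. Each holds at most $\delta$ pebbles on predecessors. The outer call holds at most $d$, and one more pebble is needed for the current placement. This proves the space bound.

If $\delta\ge2$, the call on $v$ generates at most $|\mathrm{pre}(v)|\sum_{0\le i<\lfloor h\rfloor}\delta^i\le|\mathrm{pre}(v)|\,\delta^h$ nested calls. Every call places one pebble, which is removed at most once. Summing over $v$ proves the time bound. ∎

## 4. Amplifier DAGs

A *$q$-disperser* from $X$ to $Y$ is a set of edges from $X$ to $Y$ such that any $q$ vertices of $Y$ together have more than $|X|/2$ predecessors in $X$. Dispersers exist by a standard counting argument, which goes back to Pinsker [13].

**Lemma 2.** *If $q$ and $D$ are positive integers with $qD>|X|+|Y|$, there is a $q$-disperser from $X$ to $Y$ with in-degree at most $D$.*

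*Proof.* Let each vertex of $Y$ choose $D$ predecessors independently and uniformly in $X$. For $q$ given vertices, all choices fall in a given set of size at most $|X|/2$ with probability at most $2^{-qD}$. There are at most $2^{|X|+|Y|}$ pairs of sets to consider. ∎

Fix integers $t\ge r\ge2$, and let $\theta_i=2^it$. The *amplifier* $H_i=H_i(t,r)$ has $26\theta_i$ inputs and $26\theta_i$ outputs. It is defined recursively, following the pattern of the graphs in [12].

- $H_0$ is a $\lfloor t/r\rfloor$-disperser from its inputs to its outputs, with in-degree at most $104r$. It exists because $\lfloor t/r\rfloor>t/(2r)$.
- For $i>0$, take a copy $H'$ of $H_{i-1}$ with inputs $X$ and outputs $Y$, and a copy $H''$ with inputs $Y$ and outputs $U$. The copies share only $Y$. Add a set $A$ of $26\theta_i$ new inputs and a set $Z$ of $26\theta_i$ new outputs. Finally, add four $\theta_i$-dispersers, each with in-degree at most $53$:
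$$A\to X,\qquad A\to Y,\qquad A\to Z,\qquad U\to Z.$$

Inputs have in-degree $0$, and outputs have in-degree at most $104r$. A vertex gains at most $53$ predecessors when it ceases to be an input or an output, and none afterwards. Thus all in-degrees are at most $160r$.

Let a copy $H$ of $H_i$ be a subgraph of a DAG $G$, and fix a trace of $G$. Readiness always refers to $G$. The *load* of $H$ at a given time is the number of pebbled vertices of $H$ other than its outputs. Let $\mu_H(I)$ be the minimum load during the interval $I$.

The next lemma says that, to make many outputs ready, a trace must either renew the inputs many times or keep a high load while renewing them.

**Lemma 3 (Amplification).** *Let $\lambda=r^{1/t}$ if $r<t$, and let $\lambda\ge1$ be arbitrary if $r=t$. Suppose that at least $3\theta_i$ outputs of $H$ are ready in an interval $J$, and that the load of $H$ is at most $2\theta_i$ at both endpoints of $J$. Then there is a family $\mathcal F$ of non-overlapping subintervals of $J$, in each of which at least $9\theta_i$ inputs of $H$ are renewed, such that*
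$$\sum_{I\in\mathcal F}\lambda^{\mu_H(I)}\ \ge\ \lambda^{\theta_i}. \tag{3}$$

*Proof.* The proof is by induction on $i$. Write $\theta=\theta_i$. Call a time *light* if the load of $H$ is at most $\theta$. Call an interval *busy* if more than $13\theta$ inputs of $H$ are pebbled in it.

*Case 1: some busy subinterval of $J$ has no light time.* Extend it in each direction until a light time or an endpoint of $J$ is reached, and let $I$ be the result. The load changes by at most one per step, so $\mu_H(I)\ge\theta$. The load is at most $2\theta$ at each endpoint of $I$, so more than $13\theta-4\theta=9\theta$ inputs are renewed in $I$. The family $\{I\}$ satisfies (3).

*Case 2: every busy subinterval of $J$ has a light time.* We first establish a trimming property.

> $(*)$ Suppose that $H$ contains a $q$-disperser from its inputs to a set $B$. If $p\ge q$ and $3p$ vertices of $B$ are ready in $I\subseteq J$, then $I$ has a subinterval with light endpoints in which $p$ vertices of $B$ are ready and at least $9\theta$ inputs of $H$ are renewed.

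Choose a ready time in $I$ for each of the $3p$ vertices, and sort these times as $\tau_1\le\cdots\le\tau_{3p}$. By the disperser property, the intervals $[\tau_1,\tau_p]$, $[\tau_{p+1},\tau_{2p}]$, and $[\tau_{2p+1},\tau_{3p}]$ are all busy. Choose a light time $a$ in the first and a light time $b$ in the third. Then $[a,b]$ contains the second interval, and more than $13\theta-2\theta$ inputs are renewed in $[a,b]$. This proves $(*)$.

Suppose $i=0$, and let $q=\lfloor t/r\rfloor$. If $r=t$, then $q=1$. A single time at which an output is ready is then a busy interval with load greater than $13\theta$, so Case 2 cannot occur. If $r<t$, sort the $3t\ge3qr$ outputs by a chosen ready time, and form $r$ consecutive groups of $3q$. The groups span non-overlapping intervals. Applying $(*)$ to each gives $r$ intervals, whose total contribution to (3) is at least $r=\lambda^{\theta}$.

Suppose now $i>0$, and let $u=\theta_{i-1}=\theta/2$. The non-output vertices of $H'$ and those of $H''$ form disjoint sets of non-output vertices of $H$. Hence the load of $H$ is at least the sum of the loads of $H'$ and $H''$. In particular, each of these loads is at most $2u$ at a light time. We go backwards through $H$ in three steps.

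1. Apply $(*)$ to $J$, with $B=Z$ and $p=\theta$. We obtain an interval with light endpoints in which $\theta$ vertices of $Z$ are ready. By the disperser $U\to Z$, more than $13u$ vertices of $U$ are pebbled in it. At most $4u$ of them are pebbled at its endpoints, so at least $9u$ are renewed, and hence ready. The inductive hypothesis for $H''$ gives a non-overlapping family $\mathcal F''$ with
$$\sum_{I\in\mathcal F''}\lambda^{\mu_{H''}(I)}\ge\lambda^u.$$
In each $I\in\mathcal F''$, at least $9u$ vertices of $Y$ are renewed.

2. Apply $(*)$ to each $I\in\mathcal F''$, with $B=Y$ and $p=3u$. The resulting interval satisfies the inductive hypothesis for $H'$. We obtain a family $\mathcal F_I$ of non-overlapping subintervals of $I$ with
$$\sum_{I'\in\mathcal F_I}\lambda^{\mu_{H'}(I')}\ge\lambda^u.$$
In each $I'\in\mathcal F_I$, at least $9u$ vertices of $X$ are renewed.

3. Apply $(*)$ to each $I'\in\mathcal F_I$, with $B=X$ and $p=3u$. We obtain a subinterval of $I'$ in which at least $9\theta$ inputs of $H$ are renewed. Throughout it, the load of $H$ is at least $\mu_{H''}(I)+\mu_{H'}(I')$.

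Let $\mathcal F$ consist of the intervals obtained in the third step. They are non-overlapping, and their contribution to (3) is at least
$$\sum_{I\in\mathcal F''}\lambda^{\mu_{H''}(I)}\sum_{I'\in\mathcal F_I}\lambda^{\mu_{H'}(I')}\ \ge\ \lambda^{2u}=\lambda^\theta.\qquad∎$$

**Lemma 4.** *If a trace of $H_i(t,r)$ has space $S$ and length $T$, then $T\ge18\theta_i\,r^{(\theta_i-S)/t}$. If $r=t$, then $S\ge\theta_i$.*

*Proof.* Apply Lemma 3 to $J=[0,T]$. Each term of (3) is at most $\lambda^S$, so $|\mathcal F|\ge\lambda^{\theta_i-S}$. Each interval of $\mathcal F$ contains at least $18\theta_i$ steps, two for each renewed input. Thus $T\ge18\theta_i\lambda^{\theta_i-S}$. If $r=t$, this holds for arbitrarily large $\lambda$, which forces $S\ge\theta_i$. ∎

## 5. From amplifiers to layered DAGs

Amplifiers have long edges, and their in-degree may be too high when $d$ is a small constant. Both difficulties are removed by routing edges through auxiliary vertices.

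Let $G^*$ be a DAG whose vertices are those of $G$ and some *auxiliary* ones. Set $\sigma(v)=\{v\}$ for each vertex $v$ of $G$, and $\sigma(x)=\sigma(\mathrm{pre}_{G^*}(x))$ for each auxiliary vertex $x$. Here $\sigma$ is extended to sets by taking unions. We call $G^*$ a *$\Delta$-refinement* of $G$ if $|\sigma(x)|\le\Delta$ for all $x$, and $\sigma(\mathrm{pre}_{G^*}(v))=\mathrm{pre}_G(v)$ for every vertex $v$ of $G$.

**Lemma 5.** *If a $\Delta$-refinement of $G$ has a trace of space $S$ and length $T$, then $G$ has a trace of space at most $\Delta S$ and length at most $\Delta T$.*

*Proof.* Given the trace $(P_\tau)$ of $G^*$, let $Q_\tau=\sigma(P_\tau)$. Every vertex of $G$ occurs in this sequence, and $Q_0=Q_T=\emptyset$.

Consider a stay $I$ of $v$ in $(Q_\tau)$. Some $x$ with $v\in\sigma(x)$ has a stay in $(P_\tau)$ that meets $I$, and this stay is necessarily contained in $I$. Thus $x$ is ready in $G^*$ at some time of $I$. If $x$ is auxiliary, a predecessor $y$ with $v\in\sigma(y)$ is pebbled at that time, and we repeat the argument with $y$. By acyclicity, we eventually reach $v$ itself. Hence $\mathrm{pre}_{G^*}(v)\subseteq P_\tau$ for some $\tau\in I$, which gives $\mathrm{pre}_G(v)\subseteq Q_\tau$.

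Any two consecutive sets $Q_\tau$ are nested and differ in at most $\Delta$ vertices. Insert intermediate sets so that these vertices change one at a time. Every stay of the new sequence contains a stay of the old one, so the new sequence is a trace. ∎

**Lemma 6 (Hard DAGs).** *There is a constant $C\ge9$ with the following property. Let $S,k\ge1$ be integers, and let $\delta\ge2$ and $h\ge27$ be real. There is a DAG with in-degree at most $\delta$, a leveling of span $k$ and depth at most $h$, at most $CS(\log k+h/k)$ vertices, and at most $CS(\delta+\log k+h/k)$ edges, such that:*

*(i) every black-white schedule with at most $S$ pebbles makes at least $S\delta^{h/C}$ moves;*

*(ii) if $S\le\delta h/C$, no such schedule exists.*

*Proof.* We first refine an arbitrary amplifier $H_i(t,r)$, and then choose its parameters. Write $g=2^i$ and $\theta=gt$.

*Size and leveling.* The $g$ copies of $H_0$ have $O(\theta)$ vertices and $O(\theta r)$ edges in total. Each of the $i$ stages of the recursion adds $O(\theta)$ vertices and edges.

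Give $H_0$ two levels. For $i>0$, list $A$, the levels of $H'$, the levels of $H''$, and $Z$, with $Y$ listed once. This produces $3g-1$ levels. Say that a vertex *crosses* a level if it lies before that level and has a successor after it. Let $\omega_i$ be the largest number of vertices that lie in or cross a single level of $H_i$. Then $\omega_0=26t$ and $\omega_i\le\omega_{i-1}+|A|$, whence $\omega_i\le52\theta$.

*Reducing the in-degree.* This step is performed only if $r=2$, in which case in-degrees are at most $320<2^9$. Multiply all level indices by $9$. For each $v$ of in-degree greater than two, replace its incoming edges by a binary tree of height at most $9$, with root $v$ and leaves $\mathrm{pre}(v)$. The inner vertices of the tree are new, and are placed in the eight free levels before $v$. The in-degree becomes two. There are now $O(\theta(i+1))$ vertices and edges, and each level is still crossed by $O(\theta)$ vertices.

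*Reducing the span.* In each level whose index is a positive multiple of $k$, insert a copy of every vertex that crosses it. Join each vertex and its copies into a path, in order of level. Replace each former edge $(v,w)$ by an edge to $w$ from the last vertex of the path of $v$ that lies before the level of $w$. All edges now have span at most $k$, and the maximum in-degree does not increase. Since the depth is less than $27g$, this step adds $O(\theta g/k)$ vertices and edges.

The result $G^*$ is a $320$-refinement of $H_i$. It has $O(\theta(i+1+g/k))$ vertices and $O(\theta(r+i+g/k))$ edges. Its in-degree is at most $2$ if $r=2$, and at most $160r$ otherwise.

*Choice of parameters.* Let $M=1280S$ and $\rho=\max\{2,\lfloor\delta/160\rfloor\}$. Let $\gamma$ be the largest power of two not exceeding $h/27$. Then
$$\delta/240\le\rho\le\delta,\qquad \rho^9\ge\delta,\qquad \gamma>h/54.$$
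We distinguish two cases.

- (a) If $\gamma\rho\ge M$, let $g\ge1$ be the least power of two with $g\rho\ge M$, and let $r=t=\lceil M/g\rceil$.
- (b) Otherwise, let $g=\gamma$, $r=\rho$, and $t=\lceil M/g\rceil$.

In both cases $g\le\gamma$, $g<M$, $2\le r\le\min\{t,\rho\}$, and $M\le\theta\le2M$. Thus $G^*$ has depth at most $h$ and in-degree at most $\delta$. The size bounds follow from $i+1\le\log h\le\log k+h/k$.

Consider a schedule for $G^*$ with at most $S$ pebbles and $T$ moves. By Lemma 5, it yields a trace of $H_i$ with space at most $320(S+1)\le\theta/2$ and length at most $640T$. In case (a), this contradicts Lemma 4. In case (b), Lemma 4 gives $640T\ge18\theta\rho^{\gamma/2}$, so $T\ge S\delta^{h/972}$. Finally, case (a) applies whenever $\delta h\ge240\cdot54\cdot1280\,S$. Both claims follow for $C$ large enough. ∎

## 6. Tight bounds on pebbling number and time

**Lemma 7.** *Under (1), every DAG in $\mathcal L_k(n,m,d,l)$ can be pebbled with at most $4\Phi_k+d+1$ pebbles. Some DAG in this family requires*
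$$\Omega\left(\min\left\{\Phi_k,\ \frac{n}{\log 2k}\right\}+d\right)$$
*pebbles, even in the black-white game.*

*Proof.* The upper bound follows from Lemma 1 with $s=\Phi_k$, and from (2).

For the lower bound, let $s=\min\{\Phi_k,\ n/(2\log2k)\}$. The family contains the DAG formed by one vertex and its $d$ predecessors, which requires $d$ pebbles. We may therefore assume $s\ge3Cd$.

Let $\delta=\delta(s)$ and $h=h(s)$. We have $\delta\ge2$, because $m/s\ge2$. By (2), $\delta h\ge s$, and hence $h\ge s/d\ge27$. Apply Lemma 6 with $S=\lfloor s/(3C)\rfloor$. Since
$$CS\delta\le m/3,\qquad CS\log k\le n/3,\qquad CSh/k\le n/3,$$
the resulting DAG belongs to the family. By part (ii) of that lemma, it requires more than $s/(3C)$ pebbles. ∎

For layered DAGs, $\Phi_1\le\sqrt{dn}\le n$, so the two bounds of Lemma 7 match.

**Theorem 8 (Space complexity of layered DAGs).** *Let $2\le d<n\le m$ and $1\le l\le n$. In both the black and the black-white game, the maximum pebbling number of a DAG in $\mathcal L_1(n,m,d,l)$ is*
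$$\Theta\left(\min\left\{(nm)^{1/3},\ \sqrt{dn},\ \sqrt{ml},\ dl\right\}+d\right).$$
*The implied constants are absolute.*

The space bound is governed by the product of effective degree and effective depth. The time bound is governed by the former raised to the power of the latter.

**Theorem 9 (Time-space tradeoff).** *There is a constant $K$ with the following property. Assume (1) and $l\ge K$, and let $S$ be an integer with*
$$5(\Phi_k+d)\le S\le\frac{n}{K\log2k}.$$
*Let $\delta=\min\{d,m/S\}$ and $h=\min\{l,kn/S\}$. With $S$ pebbles, every DAG in $\mathcal L_k(n,m,d,l)$ can be pebbled in $n\delta^{O(h)}$ moves. Some DAG in this family, depending on $S$, requires $n\delta^{\Omega(h)}$ moves, even in the black-white game.*

*Proof.* The hypotheses give $m/S\ge n/S\ge K$. Hence $\delta\ge2$ and $h\ge\max\{K,k\}$.

For the upper bound, apply Lemma 1 with $s=S/5$. By (2), it uses at most $4s+d+1\le S$ pebbles. Moreover, $2\le\delta(s)\le5\delta\le\delta^4$, $h(s)\le5h$, and $|E|\le\min\{dn,m\}\le n\delta$. The number of moves is thus at most $2n+2n\delta^{20h+1}$.

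For the lower bound, let $\delta'=\min\{d,m/(3CS)\}$ and $h'=h/(3C)$. If $K\ge9C^2$, then $\delta'\ge\max\{2,\sqrt\delta\}$ and $h'\ge27$. Let $G$ be the DAG given by Lemma 6 for $S,k,\delta',h'$. It belongs to the family, because
$$CS\delta'\le m/3,\qquad CS\log k\le n/3,\qquad CSh'/k\le n/3.$$
With $S$ pebbles, $G$ requires at least $S\delta^{h/(6C^2)}$ moves.

Since $k\le h$, the numbers of vertices and edges of $G$ are also at most $2CS\delta h$. The disjoint union of $\max\{1,\lfloor n/(2CS\delta h)\rfloor\}$ copies of $G$ therefore still belongs to the family. A schedule for the union restricts to a schedule for each copy, so its number of moves is at least
$$\frac{n}{4C\delta h}\,\delta^{h/(6C^2)}\ \ge\ n\,\delta^{h/(12C^2)}.$$
The last inequality holds for $K$ large enough, since $4C\delta h\le\delta^{1+\log(4Ch)}$ and $h\ge K$. ∎

## 7. Comparison with previous results

For layered DAGs, the comparison depends on two thresholds, $d_0=(m^2/n)^{1/3}$ and $l_0=(n^2/m)^{1/3}$, whose product is $(nm)^{1/3}$. The ratios of the earlier terms $\sqrt{dn}$ [12], $\sqrt{ml}$ [1], and $dl$ to the new term are, respectively,
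$$\sqrt{d/d_0},\qquad\sqrt{l/l_0},\qquad (d/d_0)(l/l_0).$$
Our upper bound is thus asymptotically smaller than all three when $d/d_0\to\infty$, $l/l_0\to\infty$, and $d=O((nm)^{1/3})$. When $d\le d_0$ or $l\le l_0$, Theorem 8 shows that the best earlier bound is optimal. Gál and Jang [4] obtained related square-root bounds on the depth of synchronous Boolean circuits, through the two-person pebble game.

The failure of the $O(\sqrt m+d)$ bound is caused by imbalance *within* levels. Suppose that all vertices of each level $L_j$ have the same in-degree $d_j$. Then the sum of $d_j$ over the thick levels is at most $m/s$. The proof of Lemma 1, with $W=\emptyset$ and $s=\sqrt m$, gives at most $3\sqrt m+d+1$ pebbles.

As for time, Lengauer and Tarjan [7] obtained the worst-case bound $S\,2^{2^{\Theta(n/S)}}$ for general DAGs of bounded in-degree, when $S$ is at least a suitable multiple of $n/\log n$. For layered DAGs of bounded in-degree, Theorem 9 has a single exponential. In that special case, lower bounds of this type already follow from stacks of expanders, as used by Paul and Tarjan [11]. A uniform stack, however, has in-degree about $m/n$, whereas the base in Theorem 9 can be as large as $m/S$. For example, let $k=1$ and $m=l=n$. The space needed to guarantee polynomial time is $\Theta(n/\log n)$ for $d=2$, but $\Theta(n\log\log n/\log n)$ for $\log n\le d\le\sqrt n$.

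**Amplifiers vs. earlier hard DAGs.** The use of two recursive copies in series, with edges that bypass them, is due to Paul, Tarjan, and Celoni [12], as is the distinction between intervals of high and low load. Gilbert and Tarjan [5] extended that space bound to white pebbles. Repeated subdivision of time intervals is the method of [7, 11].

Two features are added here. First, the recursion stops at dense blocks of size $\Theta(t)$, while all other connections remain sparse. A space requirement of $\theta=gt$ at depth $O(g)$ then costs $O(\theta(t+\log g))$ edges. Making every connection $t$ times denser would instead cost order $\theta t\log g$ edges, and the bounds would lose a logarithmic factor. Second, inequality (3) is multiplicative under series composition, with no loss at any stage. This gives a time exponent proportional to the full depth, and gives the space bound as a limiting case.

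## 8. Other applications of amplifiers

### 8.1. DAGs with bounded skip connections

Edges that skip levels, as in residual networks, correspond to span $k>1$. Lemma 7 is tight whenever $\Phi_k=O(n/\log2k)$. If size is measured by $m$ alone, no such restriction is needed.

**Theorem 10.** *Let $2\le d<m$ and $1\le k\le l\le m$. In both games, the maximum pebbling number of a DAG in $\mathcal L_k(m,m,d,l)$ is*
$$\Theta\left(\min\left\{(km^2)^{1/3},\ \sqrt{kdm},\ \sqrt{ml},\ dl,\ \frac m{\log m}\right\}+d\right).$$

*Proof.* By [1], every DAG with at most $m$ edges and in-degree at most $d$ can be pebbled with $O(m/\log m+d)$ pebbles. Together with Lemma 7, this gives the upper bound. The lower bound follows from Lemma 7 with $n=m$, since $\log2k\le2\log m$. ∎

### 8.2. DAGs with bounded topological depth

**Theorem 11.** *Let $2\le d<m$ and $1\le l\le m$. Consider all DAGs with at most $m$ vertices, at most $m$ edges, in-degree at most $d$, and topological depth at most $l$. In both games, their maximum pebbling number is*
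$$\Theta\left(\min\left\{dl,\ \sqrt{ml},\ \frac m{\log m}\right\}+d\right).$$
*If $l\ge K$ and $S$ is an integer with $5(\min\{dl,\sqrt{ml}\}+d)\le S\le m/(K\log2l)$, their worst-case pebbling time with $S$ pebbles is $m\min\{d,m/S\}^{\Theta(l)}$.*

*Proof.* Take $n=m$ and $k=l$ in Theorems 10 and 9. Both $(lm^2)^{1/3}$ and $\sqrt{ldm}$ are at least $\sqrt{ml}$, so $\Phi_l=\min\{dl,\sqrt{ml}\}$. Since $S\le m$, the effective depth is $l$. ∎

In particular, the $O(\sqrt{ml}+d)$ bound of [1] is optimal whenever $d\ge\sqrt{m/l}$ and $l\le m/\log^2m$.

The time bound is also of interest for in-degree two. For $K\le l\le m/(20K\log2m)$, it gives a DAG with at most $m$ vertices and pebbling number $O(l)$ on which every black-white schedule with at most $m/(K\log2l)$ pebbles makes $m2^{\Omega(l)}$ moves. At the top of this range, the time is $2^{\Omega(m/\log m)}$. The limit on the number of pebbles has the right order: for a large constant $c$ and all sufficiently large $l$, the upper bound of [7] gives at most $m2^{\sqrt l}$ moves with $cm/\log l$ pebbles.

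## 9. Conclusion

For $2\le d<n\le m$, we have determined the worst-case pebbling number of layered DAGs up to a constant factor. In the range of Theorem 9, we have also determined their worst-case time, up to a constant factor in the exponent. One schedule attains both bounds: it stores thin levels and challenging vertices, and recomputes everything else depth-first. Unbalanced in-degrees raise the space requirement of sparse layered DAGs from order $m^{1/2}$ to order $m^{2/3}$.

The lower bounds treat each vertex as an indivisible operation. An implementation that accumulates partial sums evaluates a different DAG. For large span, with $n$ and $m$ prescribed separately, the bounds of Lemma 7 need not match when $\Phi_k$ exceeds $n/\log2k$, and that range is not settled here.
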